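# Square-Summable Stepsizes Are Necessary for TD(0) with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear TD(0) converges for the stepsizes $n^{-\sigma}$ with any $\sigma\in(0,1)$, so the classical condition $\sum_n\alpha_n^2<\infty$ is often viewed as an artifact of the proofs. We show that it becomes necessary once the features are learned. For every finite irreducible policy evaluation problem with at least two states, positive discount and noisy TD errors, we construct an analytic model with two properties. The limiting ODE of on-policy TD(0) converges exponentially fast to the exact value function from every initial point. Yet TD(0) itself diverges almost surely for every vanishing stepsize sequence that is not square summable. This includes reversible chains, where TD(0) is a stochastic gradient method. A matching positive theorem shows that the Robbins–Monro conditions are exactly the right ones. The cause is a drift along the set of solutions, running in the time $\sum_{k<n}\alpha_k^2$. We give finite sample bounds for this drift and show that it can realize any bounded smooth vector field.

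## 1 Introduction

TD(0) estimates the value function of a policy by correcting a parametric guess with sampled Bellman errors. Its classical theory assumes the conditions of Robbins and Monro (1951), namely $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The second excludes common choices such as $\alpha_n=n^{-1/2}$.

Dalal et al. (2018) showed that unaltered linear TD(0) does not need it. For $\alpha_n=(n+1)^{-\sigma}$ with any $\sigma\in(0,1)$, the mean squared error is $O(\alpha_n)$. They proposed carrying such rates over to nonlinear approximators. They also simulated a recursion with a singular driving matrix and saw each run settle on a different solution, determined by an "effective" initial point. Their bounds do not cover that case.

These issues are linked. A model with more parameters than states typically represents the value function in a continuum of ways, so its driving matrix is singular. We determine which stepsizes can be trusted in this setting.

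### 1.1 Existing Literature

Many results dispense with square summability. Bounded iterates with bounded noise follow the limiting ODE whenever $\sum e^{-c/\alpha_n}<\infty$ for all $c>0$ (Benaïm 1999). Lauand and Meyn (2024) prove convergence to a globally stable equilibrium for every $\sigma\in(0,1)$. For linear TD with constant stepsizes, see Bhandari et al. (2018) and Srikant and Ying (2019). In the other direction, Nguyen et al. (2026) and Tamizholi et al. (2026) destabilize nonexpansive recursions with specially chosen multiplicative noise. In our setting the noise is dictated by the MDP, and at a solution it has no component along the solution set.

The classical divergence example for nonlinear TD is the spiral of Tsitsiklis and Van Roy (1997), generalized by Brandfonbrener and Bruna (2020). There the ODE itself diverges. For reversible chains the ODE is a gradient flow, and its values stay bounded (Ollivier 2018). Convergence results for overparameterized models include Cai et al. (2019), who use a projection, and Agazzi and Lu (2022), who study the ODE.

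The closest work concerns motion along a manifold of equilibria. Katzenberger (1991) identified the noise-induced drift by differentiating the limit map of the ODE, and we use this device. For stochastic gradient descent with label noise, the drift reduces sharpness (Blanc et al. 2020; Damian et al. 2021; Li et al. 2022). Li et al. also show that other noise covariances can produce rotation. Kumar et al. (2022) adapted the calculation to TD, obtained a regularizer under additional assumptions, and linked it empirically to failures of offline learning. For gradient methods near manifolds of minimizers with square-summable stepsizes, see Fehrman et al. (2020) and Dereich and Kassing (2023).

### 1.2 Our Contributions

Our main result is that on-policy TD(0) can diverge on every nontrivial finite problem, although its ODE converges globally to the exact answer. We know of no earlier example of this kind. It yields a necessary and sufficient condition on the stepsizes.

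We then describe the underlying drift for arbitrary smooth models. We prove high-probability bounds for decreasing stepsizes, without gradient structure, and show that no regularizer describes the drift in general.

The on-policy counterexample is a constructed model, not a standard network. Off-policy, we show that a lookup table with one trainable gain already needs square summability.

## 2 Problem Setup

Fix a policy in an MDP with states $\{1,\dots,N\}$, bounded rewards and discount $\gamma\in(0,1)$. Let $P$ be its transition matrix and $V^*\in\mathbb R^N$ its value function. The samples $(s_n,s_n',r_n)$ are iid, with $s_n\sim\nu$ and $s_n'\sim P(s_n,\cdot)$. The distribution $\nu$ has full support.

A *model* is a $C^\infty$ map $\theta\mapsto V_\theta$ from $\mathbb R^d$ to $\mathbb R^N$. For deterministic stepsizes $\alpha_n\in(0,1]$, TD(0) is

$$\theta_{n+1}=\theta_n+\alpha_n\xi_n\nabla V_{\theta_n}(s_n),\qquad \xi_n=r_n+\gamma V_{\theta_n}(s_n')-V_{\theta_n}(s_n).\tag{1}$$

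Let $J(\theta)$ be the $N\times d$ Jacobian of the model and $\mathbf 1_s$ the $s$-th basis vector. Set

$$x(\theta)=V_\theta-V^*,\qquad \Theta=JJ^\top,\qquad A=\mathrm{diag}(\nu)(I-\gamma P),\qquad g_n=\xi_n\mathbf 1_{s_n}.$$

Write $x_n=x(\theta_n)$, and let $\mathbb E_n$ denote expectation given the first $n$ samples. Then $\theta_{n+1}=\theta_n+\alpha_nJ(\theta_n)^\top g_n$ and $\mathbb E_ng_n=-Ax_n$. The limiting ODE is

$$\dot\theta=h(\theta):=-J(\theta)^\top Ax(\theta).\tag{2}$$

Let $G$ be the value of $\mathbb E_n[g_ng_n^\top]$ when $x_n=0$. It is a nonnegative diagonal matrix.

Call $\theta$ a *stable solution* if $x(\theta)=0$ and every eigenvalue of $\Theta(\theta)A$ has positive real part. The stable solutions form a manifold $\mathcal M$ of dimension $d-N$. Let $\mathcal U$ be the set of points whose trajectory under (2) converges to a point of $\mathcal M$, and denote that point by $\Pi(\theta)$.

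We use two clocks,

$$t_n=\sum_{k<n}\alpha_k,\qquad \tau_n=\sum_{k<n}\alpha_k^2 .$$

The positive constants $c,C$ may change from line to line. They depend on the MDP, the model and the quantities fixed in each statement.

## 3 Main Results

The first theorem uses two assumptions.

**$\mathcal A_1$.** $N\ge2$, $P$ is irreducible, and $\nu$ is its stationary distribution.

**$\mathcal A_2$.** $G\neq0$. That is, the TD error of $V^*$ is not almost surely zero.

Under $\mathcal A_1$ we have $x^\top Ax\ge c\|x\|^2$ (Tsitsiklis and Van Roy 1997). Hence every solution with $\Theta\succ0$ is stable.

**Theorem 3.1 (Divergence on Every MDP).** *Under $\mathcal A_1$ and $\mathcal A_2$, there is a real-analytic model with $d=N+1$ such that the following hold.*

*(a) $\Theta(\theta)\succeq cI$ for all $\theta$, and every trajectory of (2) converges exponentially fast to a point of $\mathcal M$.*

*(b) For each $R>0$ there is $c_R>0$ such that, for every $\theta_0$, all stepsizes with $\sup_k\alpha_k\le c_R$, and every $n$,*

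$$\Pr\Big\{\max_{k\le n}\|V_{\theta_k}-V^*\|\le R\Big\}\le 2e^{-c_R\tau_n}.$$

*(c) If $\alpha_n\to0$ and $\tau_\infty=\infty$, then $\sup_n\|V_{\theta_n}\|=\infty$ almost surely, for every $\theta_0$.*

The converse needs neither assumption.

**Theorem 3.2 (Convergence for Square-Summable Stepsizes).** *Fix any model and any $\theta_0\in\mathcal U$. There are $c,C$ such that, for all stepsizes with $t_\infty=\infty$ and $\tau_\infty<\infty$,*

$$\Pr\{\theta_n\text{ converges to a point of }\mathcal M\}\ge1-Ce^{-c/\tau_\infty}.$$

Call a sequence $(\alpha_n)$ *sound* for an MDP if the following holds for every model and every $\theta_0\in\mathcal U$: with stepsizes $\varepsilon\alpha_n$, the probability that $V_{\theta_n}\to V^*$ tends to one as $\varepsilon\downarrow0$.

**Corollary 3.3 (Exact Stepsize Condition).** *Under $\mathcal A_1$ and $\mathcal A_2$, a sequence is sound if and only if $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.*

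*Proof.* Sufficiency is Theorem 3.2. If $\tau_\infty=\infty$, apply Theorem 3.1(b) with $R=1$ from each starting time. For small $\varepsilon$, convergence then has probability zero. If $t_\infty<\infty$, take $V_\theta=\theta$ and $\theta_0\ne V^*$. The iterates move by only $O(\varepsilon)$. ∎

**Remark 3.4 (Reversible chains).** If $P$ is reversible, then $A$ is symmetric and (1) is stochastic gradient descent on $\frac12x^\top Ax$. By part (a), this loss satisfies a global Polyak–Łojasiewicz inequality. The method still diverges with $\alpha_n=(n+1)^{-1/2}$. The usual convergence theorems do not apply because the gradient is not globally Lipschitz, as is typical when features are learned.

We now describe the drift. At $\vartheta\in\mathcal M$, let $\Sigma$ solve $A\Theta\Sigma+\Sigma\Theta A^\top=G$. Put $\Omega=A\Theta\Sigma-G/2$, which is antisymmetric. Let $\mathcal P$ be the orthogonal projection onto $\ker J$, the tangent space of $\mathcal M$. The *second-order ODE* is

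$$\frac{d\vartheta}{d\tau}=b(\vartheta):=-\mathcal P\Big[\tfrac14\nabla\operatorname{tr}(G\Theta)+\sum_{s,s'}\Omega_{ss'}\nabla^2V_\vartheta(s)\nabla V_\vartheta(s')\Big].\tag{3}$$

**Theorem 3.5 (Concentration Bound in the Singular Case).** *Fix a model, $\theta_0\in\mathcal U$ and $\sigma\in(0,1)$. Let $\vartheta(\cdot)$ solve (3) from $\Pi(\theta_0)$, and fix $T>0$ such that it exists on $[0,T]$. For $n_0\ge2$ and $\delta\in(0,1)$, let*

$$\alpha_n=(n+n_0)^{-\sigma},\qquad \epsilon_n=\sqrt{\alpha_n}\,\ln\frac{n+n_0}{\delta}.$$

*There are $c,C$, independent of $n_0$ and $\delta$, such that if $\epsilon_0\le c$, then the following hold with probability at least $1-\delta$.*

*(a) For all $n$ with $\tau_n\le T$,*

$$\|V_{\theta_n}-V^*\|\le C(e^{-ct_n}+\epsilon_n),\qquad \|\theta_n-\vartheta(\tau_n)\|\le C(e^{-ct_n}+\epsilon_0).$$

*(b) If $\sigma>1/2$, then (a) holds for all $n$. Moreover, $\theta_n$ converges to a random $\theta_\infty\in\mathcal M$, and*

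$$\|\theta_n-\theta_\infty\|\le C\big(e^{-ct_n}+\epsilon_n+(n+n_0)^{1-2\sigma}\big).$$

*(c) If $\sigma\le1/2$ and $\vartheta(\tau)$ converges to a linearly stable zero $\theta^\circ\in\mathcal M$ of $b$, then the first bound in (a) holds for all $n$, and*

$$\|\theta_n-\theta^\circ\|\le C(e^{-c\tau_n}+\epsilon_n).$$

**Remark 3.6 (Learning, then unlearning).** Part (a) also applies to the model of Theorem 3.1. With small stepsizes, TD(0) first attains the accuracy familiar from the linear theory. It loses that accuracy only after the second clock has advanced by an amount of order one.

In regression with equal noise variances, $\gamma=0$ and $G$ is a multiple of $A$. Then $\Omega=0$, and (3) is the known gradient flow that decreases $\operatorname{tr}(G\Theta)$. With bootstrapping, (3) need not decrease anything.

**Theorem 3.7 (Every Drift Occurs).** *Assume $\mathcal A_1$ and $\mathcal A_2$, and let $f$ be a bounded smooth vector field on $\mathbb R^k$. There is a model with parameters $(u,z)$, $z\in\mathbb R^k$, such that $\{u=0\}\subset\mathcal M$. On this set $\Theta$ is constant, and (3) reads $du/d\tau=0$, $dz/d\tau=f(z)$.*

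The last two results show that square summability remains necessary without independent samples, and off-policy for an elementary model.

**Theorem 3.8 (Single Trajectory).** *Assume $\mathcal A_1$ and $G\succ0$. Run (1) with the model of Theorem 3.1 along one trajectory, so that $s_{n+1}=s_n'$. There is $r>0$ such that $\limsup_n\|x_n\|\ge r$ almost surely, for every $\theta_0$ and all nonincreasing stepsizes with $\tau_\infty=\infty$.*

**Theorem 3.9 (A Table with a Gain).** *For every $\gamma\in(0,1)$ there are a two-state MDP, a distribution $\nu$ and $r>0$ such that the model $V_{(a,u)}=au$, with $a\in\mathbb R$ and $u\in\mathbb R^2$, has the following properties.*

*(a) The point $(a_0,0)$ lies in $\mathcal U$ for all large $a_0$, so Theorem 3.2 applies to it.*

*(b) If $\alpha_n\to0$ and $\tau_\infty=\infty$, then $\limsup_n\|x_n\|\ge r$ almost surely, for every $\theta_0$.*

Theorems 3.7–3.9 are proved in Appendix B.

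## 4 Proof of Theorem 3.1

### 4.1 Outline of Approach

The model is linear in a weight vector $u$. One further parameter $z$ rotates the features and slowly enlarges them. This borrows the spiral of Tsitsiklis and Van Roy, but training $u$ makes the ODE converge.

Noise causes the value error to circulate around zero in a preferred direction. The rotation turns this circulation into steady growth of $z$, much as a mechanical rectifier turns vibration into motion (Brockett 1989). As the features grow, so does the effective stepsize.

| Phase | Features | Value error |
|---|---|---|
| $t_n$ large, $\tau_n$ small | Close to their ODE limit | Small |
| $\tau_n$ of order one | Growing | Still small |
| Effective stepsize of order one | Of size $\alpha_n^{-1/2}$ | Leaves any fixed ball |

A single bounded supermartingale handles all three phases.

### 4.2 Preliminaries

The first lemma is where bootstrapping is used.

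**Lemma 4.1 (Choice of Kernel).** *Under $\mathcal A_1$, there is $\Theta_0\succ0$ such that $A\Theta_0H$ is nonsymmetric for every nonzero diagonal $H\succeq0$.*

*Proof.* Relabel the states so that $P_{12}>0$, and let $v=(\varepsilon,1,0,\dots,0)^\top$. Since $0<\gamma<1$, we have $(Av)_1<0<(Av)_2$ for small $\varepsilon>0$.

Write $M=A\Theta_0$. For $\Theta_0=vv^\top$,

$$M_{12}M_{21}=v_1v_2(Av)_1(Av)_2<0 .$$

This inequality persists on a nonempty open set of positive definite matrices. Each $M_{1j}$ is a nonzero linear function of the symmetric matrix $\Theta_0$, so we may also require $M_{1j}\ne0$ for all $j$.

If $MH$ is symmetric, then $M_{1j}H_{jj}=M_{j1}H_{11}$ for all $j$. For $j=2$, the opposite signs force $H_{11}=H_{22}=0$. The remaining equations then give $H=0$. ∎

Write $\Theta_0=LL^\top$ with $L$ invertible, and let $B=L^\top AL$. Then $y^\top By\ge c\|y\|^2$.

**Lemma 4.2 (Choice of Rotation).** *There are an antisymmetric $K$ and a symmetric $Q$ such that $LQL^\top$ has a strictly positive diagonal and*

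$$2y^\top QBy=-y^\top B^\top Ky\quad\text{for all }y.\tag{4}$$

*Proof.* Identity (4) is the Lyapunov equation $QB+B^\top Q=\frac12(KB-B^\top K)$. For each antisymmetric $K$ it has a unique solution $Q(K)$, which is symmetric and linear in $K$. The diagonals of the matrices $LQ(K)L^\top$ therefore form a subspace of $\mathbb R^N$.

Suppose this subspace misses the open positive orthant. By separation, some nonzero diagonal $H\succeq0$ satisfies $\operatorname{tr}(L^\top HL\,Q(K))=0$ for all antisymmetric $K$. Let $S$ be the symmetric solution of $BS+SB^\top=L^\top HL$. Then

$$0=\operatorname{tr}\big(S(Q(K)B+B^\top Q(K))\big)=\tfrac12\operatorname{tr}\big(K(BS-SB^\top)\big)$$

for all such $K$. As $BS-SB^\top$ is antisymmetric, it vanishes. Hence

$$L^\top(A\Theta_0H)L=B\,L^\top HL=2BSB^\top$$

is symmetric, contradicting Lemma 4.1. ∎

Fix $\eta>0$ so small that, with $Q_1=Q-\eta I$, the matrix $LQ_1L^\top$ still has a strictly positive diagonal.

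### 4.3 Part I – The Model and Its ODE

For $\theta=(u,z)\in\mathbb R^N\times\mathbb R$, define

$$V_\theta=V^*+\rho(z)Le^{zK}u,\qquad \rho(z)=\sqrt{1+\eta^2z^2}.\tag{5}$$

The offset $V^*$ is zero when the mean rewards are zero. The rest of the model depends only on $P$ and $\gamma$.

Let $y=e^{zK}u$ and $\kappa=\rho'/\rho$. Then $x=\rho Ly$, $\|y\|=\|u\|$, $\rho\ge1$ and $|\kappa|\le\eta/2$. Put

$$w_n=\rho_nL^\top g_n,\qquad \zeta_n=w_n^\top(\kappa_nI+K)y_n .$$

Differentiating (5) shows that (1) is equivalent to

$$z_{n+1}=z_n+\alpha_n\zeta_n,\qquad y_{n+1}=e^{\alpha_n\zeta_nK}(y_n+\alpha_nw_n).\tag{6}$$

Moreover,

$$\mathbb E_nw_n=-\rho_n^2By_n,\qquad w_n^\top Q_1w_n=\rho_n^2\xi_n^2(LQ_1L^\top)_{s_ns_n}\ge c\rho_n^2\xi_n^2.\tag{7}$$

*Proof of part (a).* The $u$-derivatives alone give $\Theta\succeq\rho^2\Theta_0\succeq\Theta_0$. Along (2),

$$\frac d{dt}\|y\|^2=-2\rho^2y^\top By\le-c\rho^2\|y\|^2,\qquad |\dot z|\le C\rho^2\|y\|^2\le-C\frac d{dt}\|y\|^2 .$$

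Thus $u\to0$ exponentially fast, and the total variation of $z$ after time $t$ is at most $C\|u(t)\|^2$. The limit $(0,z_\infty)$ is a solution with $\Theta\succ0$. ∎

### 4.4 Part II – Divergence

Define

$$F(\theta)=z+y^\top Q_1y-\Lambda\|y\|^4,$$

$$\Xi(\theta)=(1+2y^\top Q_1Ky)(\kappa I+K)+2Q_1-4\Lambda\|y\|^2I .$$

By (4),

$$-(By)^\top\Xi y=(2\eta-\kappa)\,y^\top By-2(y^\top Q_1Ky)\,y^\top B^\top(\kappa I+K)y+4\Lambda\|y\|^2y^\top By .$$

The middle term is $O(\|y\|^4)$. Fix $\Lambda$ so large that the last term dominates it. Then, for all $\theta$,

$$-(By)^\top\Xi(\theta)y\ge c\|y\|^2.\tag{8}$$

Let $\beta_n=\alpha_n\rho_n^2$ be the effective stepsize. Fix $R$; from here on, constants may depend on it. When $\|x_n\|\le R$,

$$|\xi_n|\le C,\quad \|w_n\|\le C\rho_n,\quad \|y_n\|\le C/\rho_n,\quad |\zeta_n|\le C\rho_n\|y_n\|\le C.\tag{9}$$

**Lemma 4.3 (Bounded Effective Stepsize).** *Fix $\bar\beta$. If $\|x_n\|\le R$ and $\beta_n\le\bar\beta$, then $\Delta_n:=F(\theta_{n+1})-F(\theta_n)$ satisfies*

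$$\Delta_n=\alpha_nw_n^\top\Xi(\theta_n)y_n+\alpha_n^2w_n^\top Q_1w_n+O(\mathcal R_n),\qquad \mathcal R_n:=\alpha_n^2\rho_n^2(\|y_n\|^2+\alpha_n).$$

*Also $\Delta_n^2\le C\mathcal R_n$ and $|\Delta_n|\le C\alpha_n$.*

*Proof.* Drop the index $n$, and let $\tilde y=y+\alpha w$. We have $\alpha^2\|w\|^2\le C\alpha$, so $\tilde y$ is bounded. Since $e^{\alpha\zeta K}$ is orthogonal, (6) gives

$$\|y_{n+1}\|^4=\|\tilde y\|^4=\|y\|^4+4\alpha\|y\|^2y^\top w+O\big(\alpha^2\|w\|^2\|y\|^2+\alpha^4\|w\|^4\big),$$

$$y_{n+1}^\top Q_1y_{n+1}=\tilde y^\top Q_1\tilde y+2\alpha\zeta\,\tilde y^\top Q_1K\tilde y+O(\alpha^2\zeta^2).$$

Replacing $\tilde y$ by $y$ in the term containing $K$ costs $O\big(\alpha|\zeta|(\alpha\|w\|\|y\|+\alpha^2\|w\|^2)\big)$. By (9), each of these errors is $O(\mathcal R_n)$. Expanding $\tilde y^\top Q_1\tilde y$ and adding $z_{n+1}-z=\alpha\zeta$ proves the formula.

It follows that $|\Delta_n|\le C(\alpha\rho\|y\|+\alpha^2\rho^2)$. The last two claims follow from this, using $\rho\|y\|\le C$ and $\alpha^2\rho^2\le\bar\beta\alpha$. ∎

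**Lemma 4.4 (Large Effective Stepsize).** *If $\|x_n\|\le R$, then $\|x_{n+1}\|\ge c\beta_n|\xi_n|-C\|x_n\|$.*

*Proof.* By (9) and $|\kappa|\le\eta/2$, we have $\rho_{n+1}\ge c\rho_n$. Hence $\|x_{n+1}\|\ge c\rho_n\|y_n+\alpha_nw_n\|$. Now use $\|w_n\|\ge c\rho_n|\xi_n|$ and $\rho_n\|y_n\|\le C\|x_n\|$. ∎

*Proof of parts (b) and (c).* The quantity $\mathbb E_n\xi_n^2$ is a continuous function of $x_n$. If it vanishes, then $Ax_n=0$, so $x_n=0$ and $G=0$, contrary to $\mathcal A_2$. Hence $\mathbb E_n\xi_n^2\ge c$ on $\{\|x_n\|\le R\}$.

Since $\xi_n$ is bounded there, $|\xi_n|\ge c$ with conditional probability at least some $p>0$. By Lemma 4.4, we can choose $\bar\beta$ so that

$$\|x_n\|\le R,\ \ \beta_n>\bar\beta\quad\Longrightarrow\quad \Pr\{\|x_{n+1}\|>R\mid\theta_n\}\ge p.\tag{10}$$

Suppose instead that $\|x_n\|\le R$ and $\beta_n\le\bar\beta$. For $|\Delta|\le1$, Taylor's theorem gives

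$$\arctan(F+\Delta)-\arctan F\ge\frac{\Delta-2\Delta^2}{1+F^2}.$$

By Lemma 4.3, (7) and (8), if $\alpha_n$ is small enough then

$$\mathbb E_n[\Delta_n-2\Delta_n^2]\ge c\alpha_n\rho_n^2\|y_n\|^2+c\alpha_n^2\rho_n^2-C\mathcal R_n\ge c\alpha_n^2\rho_n^2 .$$

Also $|F(\theta_n)-z_n|\le C$, so $1+F(\theta_n)^2\le C\rho_n^2$. Therefore

$$\mathbb E_n\arctan F(\theta_{n+1})\ge\arctan F(\theta_n)+c\alpha_n^2.\tag{11}$$

Choose $\Gamma\ge6$ with $(1-p)(\Gamma+2)\le(1-p/2)(\Gamma-2)$, and set

$$\Psi_n=\big(\Gamma-\arctan F(\theta_n)\big)\,\mathbb 1\Big\{\max_{k\le n}\|x_k\|\le R\Big\}.$$

When $\Psi_n$ is nonzero, it lies in $[\Gamma-2,\Gamma+2]$. Using (10) when $\beta_n>\bar\beta$ and (11) otherwise, we get $\mathbb E_n\Psi_{n+1}\le(1-c\alpha_n^2)\Psi_n$. Thus

$$(\Gamma-2)\Pr\Big\{\max_{k\le n}\|x_k\|\le R\Big\}\le\mathbb E\Psi_n\le(\Gamma+2)e^{-c\tau_n}.$$

No constant depends on $\theta_0$, so this proves (b). For (c), take each integer $R$ and apply (b) from a time after which $\alpha_n\le c_R$. ∎

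## 5 Proofs of Theorems 3.2 and 3.5

### 5.1 Outline of Approach

We follow two functions of the iterate. A Lyapunov function $W$ measures the value error and contracts in the clock $t_n$. The limit map $\Pi$ is conserved by (2), so it drifts only in the clock $\tau_n$.

### 5.2 Preliminaries

Let $\varphi_t$ be the flow of (2), and let $W(\theta)=\int_0^\infty\|x(\varphi_t\theta)\|^2dt$. The next lemma is proved in Appendix A.

**Lemma 5.1 (Limit Map).** *The set $\mathcal U$ is open, and $\Pi$ and $W$ are smooth on it. They satisfy $D\Pi\,h=0$ and $DW\,h=-\|x\|^2$. On compact subsets of $\mathcal U$,*

$$c\|x\|^2\le W\le C\|x\|^2,\qquad \|\theta-\Pi(\theta)\|+\|DW\|+\|D\Pi\,J^\top\|\le C\|x\|.$$

*On $\mathcal M$, we have $b=\frac12\sum_sG_{ss}D^2\Pi[\nabla V(s),\nabla V(s)]$.*

Fix $\theta_0\in\mathcal U$ and a compact $\mathcal K\subset\mathcal M$ containing $\Pi(\theta_0)$. The set $\mathcal O=\mathcal K\cup\{\varphi_t\theta_0:t\ge0\}$ is compact. Choose $r$ so that its closed $2r$-neighborhood lies in $\mathcal U$, and let $n^*$ be the first $n$ with $\operatorname{dist}(\theta_n,\mathcal O)>r$. For small stepsizes, the iterates up to $n^*$ and the segments between them lie in that neighborhood.

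Write $W_n=W(\theta_n)$ and $\vartheta_n=\Pi(\theta_n)$. For $n<n^*$, Taylor's theorem and Lemma 5.1 give, with a fixed $c_0>0$,

$$W_{n+1}\le(1-2c_0\alpha_n)W_n+\alpha_nX_n+C\alpha_n^2,\tag{12}$$

$$\vartheta_{n+1}=\vartheta_n+\alpha_n^2b(\vartheta_n)+\alpha_nY_n+O\big(\alpha_n^2(\|x_n\|+\alpha_n)\big).\tag{13}$$

Here $X_n$ and $Y_n$ are martingale differences, set to zero for $n\ge n^*$. They satisfy $|X_n|\le C\sqrt{W_n}$ and $\|Y_n\|\le C(\|x_n\|+\alpha_n)$. The term $\alpha_nY_n$ collects the first-order Taylor term and the centered second-order term.

**Lemma 5.2 (No Exit).** *There is $\bar w>0$ with the following property. Let $v=\min\{\tau_\infty,\sup_k\alpha_k\}$ and fix $T_0$. On an event of probability at least $1-Ce^{-c/v}$, an index $n\le n^*$ satisfies $n<n^*$ whenever either (i) $t_n\le T_0$, or (ii) $\vartheta_n\in\mathcal K$ and $W_n\le\bar w$.*

*Proof.* Case (ii) follows from $\|\theta_n-\vartheta_n\|\le C\sqrt{W_n}$. In case (i), $\tau_n\le Cv$, and the discrete Gronwall inequality gives

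$$\|\theta_n-\varphi_{t_n}\theta_0\|\le C\max_{k\le n}\Big\|\sum_{j<k}\alpha_j\big(J(\theta_j)^\top g_j-h(\theta_j)\big)\Big\|+Cv .$$

The maximal Azuma inequality, applied to the martingale stopped at $n^*$, makes this smaller than $r$ with the stated probability. ∎

### 5.3 Part I – Square-Summable Stepsizes

*Proof of Theorem 3.2.* We may assume $\tau_\infty$ is small, since otherwise the claim is trivial for large $C$. Let $\mathcal K$ be a compact neighborhood of $\Pi(\theta_0)$ in $\mathcal M$, and fix a small $a>0$.

By the maximal Azuma inequality, all partial sums of $\alpha_nX_n$ and $\alpha_nY_n$ have norm at most $a$, with probability at least $1-Ce^{-c/\tau_\infty}$. On this event, (13) and summation by parts in (12) give, for $n\le n^*$,

$$\|\vartheta_n-\vartheta_0\|\le a+C\tau_\infty,\qquad W_n\le e^{-2c_0t_n}W_0+2a+C\tau_\infty .$$

Take $a$ small and $T_0$ large. On the event of Lemma 5.2 we then have $n^*=\infty$.

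Both martingales are bounded in $L^2$, so they converge almost surely. Hence $\vartheta_n$ converges in $\mathcal K$. Restarting the bound for $W_n$ at a late time, and using $t_\infty=\infty$, gives $W_n\to0$. Thus $\theta_n-\vartheta_n\to0$. ∎

### 5.4 Part II – Rates in Both Clocks

*Proof of Theorem 3.5.* Let $\mathcal K$ be a compact neighborhood in $\mathcal M$ of $\vartheta([0,T])$. In case (c), let it be a compact neighborhood of the closure of the whole forward orbit. Put $\ell_n=\ln((n+n_0)/\delta)$. A small $\epsilon_0$ forces a large $n_0$. We may therefore assume that $\epsilon_n$ and $\alpha_n\ell_n$ decrease, and that $\alpha_n/\alpha_{n+1}\le1+c_0\alpha_n/2$.

*Value error.* We use an exponential moment recursion, in the manner of Chen et al. (2023). Let $\lambda_n=\lambda/\alpha_n$ for a small fixed $\lambda$. For $n<n^*$, (12) and Hoeffding's lemma give

$$\begin{aligned}\ln\mathbb E_ne^{\lambda_{n+1}W_{n+1}}&\le\lambda_{n+1}(1-2c_0\alpha_n+C\lambda\alpha_n)W_n+C\alpha_n\\&\le(1-c_0\alpha_n)\lambda_nW_n+C\alpha_n .\end{aligned}$$

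By Jensen's inequality, $m_n=\mathbb E[e^{\lambda_nW_n};\,n\le n^*]$ satisfies $m_{n+1}\le e^{C\alpha_n}m_n^{1-c_0\alpha_n}$. Hence $\ln m_n\le C+e^{-c_0t_n}\lambda_0W_0$.

Apply Markov's inequality at each $n$, with failure probability $\delta/(n+n_0)^2$. With probability at least $1-\delta/3$,

$$W_n\le e^{-c_0t_n}W_0+C\alpha_n\ell_n\quad\text{for all }n\le n^*.\tag{14}$$

*Motion along $\mathcal M$.* Set $Y_j$ to zero whenever the inequality in (14) fails at $j$. This preserves the martingale property. Consider a window that starts at $k$ and has $\tau$-length at most $T+1$. The squared increment bounds of $\sum\alpha_jY_j$ over this window sum to at most

$$C\sum_j\alpha_j^2\big(e^{-c_0t_j}+\alpha_j\ell_j\big)\le C\alpha_k\ell_k .$$

By the maximal Azuma inequality, the partial sums are at most $C\epsilon_k$, except with probability $\delta/(k+n_0)^2$. Under (14), the remainders in (13) also sum to $O(\epsilon_k)$. So, after discarding a further probability $\delta/3$,

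$$\Big\|\vartheta_n-\vartheta_k-\sum_{j=k}^{n-1}\alpha_j^2b(\vartheta_j)\Big\|\le C\epsilon_k\tag{15}$$

for all $k\le n\le n^*$ with $\tau_n-\tau_k\le T+1$.

Let $\psi_\tau$ be the flow of (3). If the orbit of $\vartheta_k$ stays in $\mathcal K$ during the window, Gronwall's inequality gives

$$\|\vartheta_n-\psi_{\tau_n-\tau_k}\vartheta_k\|\le C\epsilon_k.\tag{16}$$

Finally, intersect with the event of Lemma 5.2 for a large $T_0$. Its complement has probability at most $Ce^{-c/\alpha_0}\le\delta/3$. By (14), no exit can now occur at a time when $\vartheta_n\in\mathcal K$.

*Part (a).* Inequality (16) with $k=0$ keeps $\vartheta_n$ in $\mathcal K$ while $\tau_n\le T$. Both bounds then follow from (14), (16) and Lemma 5.1.

*Part (b).* Here $\tau_\infty-\tau_k\le C(k+n_0)^{1-2\sigma}$, so $\tau_\infty\le T$ for large $n_0$. By (15), $\|\vartheta_n-\vartheta_k\|\le C(\epsilon_k+\tau_\infty-\tau_k)$ for all $n\ge k$. This gives convergence and the rate.

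*Part (c).* Choose $r_1$ so that orbits starting within $r_1$ of $\theta^\circ$ stay in a fixed compact subset of the interior of $\mathcal K$ and satisfy

$$\|\psi_\tau\vartheta-\theta^\circ\|\le Ce^{-c\tau}\|\vartheta-\theta^\circ\| .$$

We may take $T$ so large that, for $\tau\ge T$, the factor $Ce^{-c\tau}$ is at most $1/2$ and $\|\vartheta(\tau)-\theta^\circ\|\le r_1/2$.

Cut time at $0=k_0<k_1<\cdots$ into windows of $\tau$-length between $T$ and $T+1$. By (16) and induction, $\vartheta_n$ stays in $\mathcal K$, and for $i\ge1$,

$$\|\vartheta_{k_i}-\theta^\circ\|\le r_1,\qquad\|\vartheta_{k_{i+1}}-\theta^\circ\|\le\tfrac12\|\vartheta_{k_i}-\theta^\circ\|+C\epsilon_{k_i}.$$

Therefore $n^*=\infty$, and

$$\|\vartheta_n-\theta^\circ\|\le Ce^{-c\tau_n}+C\max_{k\le n}e^{-c(\tau_n-\tau_k)}\epsilon_k .$$

The terms with $\tau_k\le\tau_n/2$ are $O(e^{-c\tau_n/2})$. Now let $\tau_k>\tau_n/2$. If $\sigma<1/2$, then $k+n_0\ge c(n+n_0)$, so $\epsilon_k\le C\epsilon_n$. If $\sigma=1/2$, then $\tau_k\le1+\ln(1+k/n_0)$, so $\epsilon_k\le Ce^{-\tau_k/8}\le Ce^{-\tau_n/16}$. Combining these bounds with (14) and $t_n\ge\tau_n$ completes the proof. ∎

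## 6 Discussion

For TD(0), the solution attached to the effective initial point of Dalal et al. (2018) is $\Pi(\theta_n)$. It settles when the second clock stops. When that clock runs forever, it follows (3). It may then approach a particular solution, wander, or reach features so large that the updates become unstable. Consequently, convergence of the limiting ODE, even with a uniformly positive kernel, cannot by itself extend the linear guarantee for $\sigma\le1/2$ to nonlinear models.

Three limitations remain. The constants in Theorems 3.2 and 3.5 come from compactness and are not explicit. Those two theorems are proved only for independent samples. Finally, model (5) rotates its features infinitely often, and we do not know whether the same on-policy divergence is possible for polynomial models or standard ReLU networks.

## A The Limit Map

Differentiability of limit maps goes back to Falconer (1983). The form of (2) allows a short direct argument.

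*Proof of Lemma 5.1.* Fix $\vartheta\in\mathcal M$, and take $\mu>0$ below the real parts of the eigenvalues of $\Theta(\vartheta)A$. Let $C_\mu$ be the space of continuous paths with $\|f\|_\mu=\sup_{t\ge0}e^{\mu t}\|f(t)\|<\infty$.

Consider the Banach space of pairs of $C^1$ paths $(p,q)$ with norm $\|p(0)\|+\|\dot p\|_\mu+\|q\|_\mu+\|\dot q\|_\mu$. The map

$$(p,q)\mapsto\big(\dot p+J(p)^\top Aq,\ \ \dot q+\Theta(p)Aq,\ \ p(0),\ \ q(0)\big)$$

takes values in $C_\mu\times C_\mu\times\mathbb R^d\times\mathbb R^N$. It is smooth, because $p$ is bounded and $q$ enters linearly. Its derivative at the constant pair $(\vartheta,0)$ is invertible: solve the second linear equation, which preserves $C_\mu$ by the choice of $\mu$, and then integrate the first.

By the inverse function theorem, each $(\theta,q_0)$ near $(\vartheta,0)$ determines a locally unique pair that is mapped to $(0,0,\theta,q_0)$. This pair depends smoothly on $(\theta,q_0)$. It is constant when $q_0=0$, so $\|\dot p\|_\mu+\|q\|_\mu\le C\|q_0\|$.

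When $q_0=x(\theta)$, we have $q=x(p)$, since both sides have the same derivative. Then $p$ solves (2), and its limit is a solution near $\vartheta$, hence a stable one. Thus a neighborhood of $\mathcal M$ lies in $\mathcal U$. On it, $\Pi=p(\infty)$ and $W=\int\|q\|^2$ are smooth, with $\|\theta-\Pi(\theta)\|\le C\|x\|$ and $W\le C\|x\|^2$ locally.

The identities $\Pi=\Pi\circ\varphi_t$ and $W=\int_0^t\|x\circ\varphi_s\|^2ds+W\circ\varphi_t$ show that $\mathcal U$ is open and that both functions are smooth on it. They also give the formulas for $D\Pi\,h$ and $DW\,h$. The two upper bounds extend to compact subsets of $\mathcal U$, because $x$ vanishes in $\mathcal U$ only on $\mathcal M$. The bound $W\ge c\|x\|^2$ follows from $\|\dot x\|\le C\|x\|$ for $t\le1$.

On $\mathcal M$, $W$ attains its minimum, so $DW=0$. Differentiating $D\Pi\,h=0$ there gives $D\Pi\,J^\top AJ=0$. Since $AJ$ is onto, $D\Pi\,J^\top=0$. The remaining bounds now follow from $\|\theta-\Pi(\theta)\|\le C\|x\|$. As $\Pi$ is the identity on $\mathcal M$, we also get $D\Pi=\mathcal P$ there.

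For the last claim, differentiate $D\Pi\,h=0$ twice at $\vartheta$ in a direction $w$:

$$2D^2\Pi[J^\top AJw,w]=\mathcal P\,D^2h[w,w]=-2\mathcal P\sum_s(AJw)_s\nabla^2V(s)\,w .$$

Put $w=J^\top y$, and average over a random $y$ with $\mathbb E\,yy^\top=\Sigma$. By the equation for $\Sigma$, the left side becomes $\sum_sG_{ss}D^2\Pi[\nabla V(s),\nabla V(s)]$. The right side becomes

$$-2\mathcal P\sum_{s,s'}(G/2+\Omega)_{ss'}\nabla^2V(s)\nabla V(s')=2b.\tag{17}$$

This completes the proof. ∎

## B Proofs of Theorems 3.7–3.9

*Proof of Theorem 3.7.* Take $\Theta_0=LL^\top$ from Lemma 4.1, and let $\Sigma$ and $\Omega$ correspond to $\Theta_0$. If $\Omega=0$, then $A\Theta_0G=2A\Theta_0\Sigma\Theta_0A^\top$ is symmetric, which the lemma excludes. So there is an antisymmetric $K$ with $\langle\Omega,LKL^\top\rangle=-1$ in the Frobenius inner product.

Choose $m>\sup_{i,z}|f_i(z)|$. For $1\le i\le k$, let

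$$c_{\pm i}(z)=\sqrt{\frac{1\pm f_i(z)/m}{2k}},\qquad \omega_{\pm i}(z)=\pm km\,z_i .$$

With $2k$ blocks $u_j\in\mathbb R^N$, define

$$V_{(u,z)}=V^*+\Phi(z)u,\qquad \Phi(z)u=L\sum_jc_j(z)e^{\omega_j(z)K}u_j .$$

Since $\sum_jc_j^2=1$ and $\sum_jc_j^2\,\partial_i\omega_j=f_i$,

$$\Phi\Phi^\top=\Theta_0,\qquad (\partial_i\Phi)\Phi^\top=f_i\,LKL^\top .$$

At $u=0$ we have $J=(\Phi,0)$, so $\Theta=\Theta_0$ and the point lies in $\mathcal M$. There, $\nabla^2V(s)\nabla V(s')$ has no $u$-component, so it lies in $\ker J$. Its $z_i$-component is $((\partial_i\Phi)\Phi^\top)_{ss'}$. By (17), $b$ has no $u$-component, and its $z_i$-component is $-f_i\langle G/2+\Omega,LKL^\top\rangle=f_i$. ∎

*Proof of Theorem 3.8.* Here $\mathbb E_n$ also conditions on $s_n$. Lemmas 4.3 and 4.4 hold pathwise, and we use them with $R=\bar\beta=1$. Constants below do not depend on the small number $r$.

Since $G\succ0$, we have $\mathbb E_n\xi_n^2\ge c$ whenever $\|x_n\|\le r$. By Lemma 4.4, there is $C_1$ such that $\|x_n\|\le r$ and $\beta_n>C_1r$ imply $\|x_{n+1}\|>r$ with conditional probability at least $c$. By the conditional Borel–Cantelli lemma, it suffices to show that each event

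$$\mathcal E_m=\{\|x_n\|\le r\text{ and }\beta_n\le C_1r\text{ for all }n\ge m\}$$

is null. Work on $\mathcal E_m$, and let $Z_n=\sum_{j=m}^{n-1}\alpha_j\beta_j$. Then $Z_n\ge\tau_n-\tau_m$.

The first-order term in Lemma 4.3 has conditional mean $\alpha_nf(\theta_n,s_n)$, where

$$f(\theta,s)=-\big((I-\gamma P)x\big)_s\,\big(L\,\Xi(\theta)L^{-1}x\big)_s .$$

Its $\nu$-average $\bar f(\theta)$ equals $-\rho^2(By)^\top\Xi y$, which is nonnegative by (8). By irreducibility, $f-\bar f=(I-P)\chi$, where $\chi(\theta,\cdot)$ is a fixed linear image of $f(\theta,\cdot)$.

On $\{\|x\|\le1\}$, the matrix $\Xi$ is a bounded Lipschitz function of $(x,z)$. By (6) and (9), $\|x_{n+1}-x_n\|+|z_{n+1}-z_n|\le C\beta_n$. Hence

$$|\chi(\theta_n,s)|\le C,\qquad|\chi(\theta_{n+1},s)-\chi(\theta_n,s)|\le Cr\beta_n .$$

Now decompose

$$\begin{aligned}f(\theta_j,s_j)-\bar f(\theta_j)={}&\big[\chi(\theta_j,s_{j+1})-P\chi(\theta_j,s_j)\big]+\big[\chi(\theta_j,s_j)-\chi(\theta_{j+1},s_{j+1})\big]\\&+\big[\chi(\theta_{j+1},s_{j+1})-\chi(\theta_j,s_{j+1})\big].\end{aligned}$$

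Multiply by $\alpha_j$ and sum. The first bracket gives a martingale. The second gives $O(1)$, because the stepsizes are monotone. The third gives $O(rZ_n)$.

The second-order terms in Lemma 4.3 have conditional means summing to at least $cZ_n$. The remainders sum to $O(rZ_n)$, since $\alpha_j\le\beta_j\le C_1r$. Once stopped at the first violation of $\mathcal E_m$, all the martingales involved have increments $O(\alpha_j)$. They are therefore $o(\tau_n)$ almost surely. Thus

$$F(\theta_n)\ge(c-Cr)Z_n-o(\tau_n).$$

For small $r$ and all large $n$, this gives $z_n\ge cZ_n$, and hence $\rho_n\ge cZ_n$. The increments of $Z_n$ are bounded, so

$$\alpha_n^2=\frac{Z_{n+1}-Z_n}{\rho_n^2}\le C\Big(\frac1{Z_n}-\frac1{Z_{n+1}}\Big).$$

The right side is summable, contradicting $\tau_\infty=\infty$. ∎

*Proof of Theorem 3.9.* Let both states move to state 2, and let $\nu=(1-\varepsilon,\varepsilon)$. Put $v=(1,4/\gamma)^\top$. The reward at $s$ is $v_s-\gamma v_2$ plus an independent fair sign. Then $V^*=v$, $G=\mathrm{diag}(\nu)$ and

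$$A=\begin{pmatrix}1-\varepsilon&-\gamma(1-\varepsilon)\\0&\varepsilon(1-\gamma)\end{pmatrix}.$$

Write $V=au$, $p=a^2$ and $q=a^2-\|u\|^2$. When $a\ne0$, we have $\Theta=pI+VV^\top/p$ and $q=p-\|V\|^2/p$. The ODE conserves $q$. In contrast, (1) gives exactly

$$q_{n+1}-q_n=\alpha_n^2\xi_n^2\big(u_n(s_n)^2-a_n^2\big),\qquad x_{n+1}-x_n=\alpha_n\Theta(\theta_n)g_n+\alpha_n^2(V_n^\top g_n)g_n.\tag{18}$$

Such balancing of layers by noise is known for gradient descent (Ziyin et al. 2024). We show that here it leads to an unstable solution.

*(a)* Let $S_0\succ0$ solve $S_0A+A^\top S_0=I$. Along the ODE from $(a_0,0)$, we have $p\ge a_0^2$ and

$$\frac d{dt}\,x^\top S_0x\le-\big(p-C\|V\|^2/p\big)\|x\|^2 .$$

For large $a_0$, the quantity $x^\top S_0x$ therefore decreases from $v^\top S_0v$ to zero exponentially fast. Since $q$ is conserved, $\theta$ converges. At the limit, $\det(\Theta A)>0$ and $\operatorname{tr}(\Theta A)=p\operatorname{tr}A+v^\top Av/p>0$, so the limit is stable.

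*(b)* Let $p_*=\sqrt{v^\top Gv}$, and let $q_*$ and $\Theta_*$ be the values of $q$ and $\Theta$ at $V=v$, $p=p_*$. As $\varepsilon\to0$, we have $p_*\to1$, $\operatorname{tr}A\to1$ and $v^\top Av\to-3$. Fix $\varepsilon$ so small that $\operatorname{tr}(\Theta_*A)<0$. Since the determinant is positive, some $S\succ0$ satisfies $S\Theta_*A+A^\top\Theta_*S=-I$.

Let $U_n=(q_n-q_*)^2$, and suppose that $\|x_n\|\le r$ and $\alpha_n\le r$, with $r$ small. By (18),

$$\mathbb E_n[q_{n+1}-q_n]=\alpha_n^2(m_1/p_n-m_0p_n),$$

where $m_0=1+O(r)$ and $m_1=p_*^2+O(r)$ depend only on $x_n$. For fixed $x_n$, regard the bracket as a function of $q$. It is $O(r)$ at $q_*$, and its derivative is

$$-\frac{m_0+m_1/p^2}{1+\|V_n\|^2/p^2}\le-c .$$

Also $|q_{n+1}-q_n|\le C\alpha_n^2(1+\sqrt{U_n})$. Therefore

$$\mathbb E_n[U_{n+1}-U_n]\le\alpha_n^2(-cU_n+Cr^2).\tag{19}$$

Choose $\eta$ small, and then $r$ much smaller. On $\mathcal B=\{\|x\|\le r,\ U\le\eta^2\}$, the matrix $\Theta$ is close to $\Theta_*$, so $-2x^\top S\Theta Ax\ge0$. By (18) and $G\succ0$, the conditional mean increment of $x^\top Sx$ on $\mathcal B$ is at least $(c-Cr)\alpha_n^2$. With (19), the conditional mean increment of $x^\top Sx-U$ is at least $c\alpha_n^2$ there.

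Start at any time after which $\alpha_n\le r$. By (19) and $\tau_\infty=\infty$, almost surely either $\|x_n\|$ exceeds $r$ or $U_n$ falls to at most $\eta^2/4$.

In the second case, $x^\top Sx-U$ is bounded up to the exit from $\mathcal B$ and has drift at least $c\alpha_n^2$. So the exit occurs almost surely. By optional stopping, the expected value of $U$ at the exit is at most $\eta^2/4+Cr^2\le\eta^2/2$. The exit therefore has $U>\eta^2$ with probability at most $1/2$.

Hence, from any late time and any state, $\|x_n\|$ eventually exceeds $r$ with conditional probability at least $1/2$. By Lévy's zero–one law, it does so infinitely often almost surely. ∎
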